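# NONOPTIMAL CLARKE STATIONARY POINTS OF ARCWISE CONNECTED MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sufficient optimality theorem of Lalitha, Dutta and Govil for cone-arcwise connected maps uses the contingent epiderivative. We study how far it fails with the Clarke epiderivative, for Lipschitz data and arcs having initial tangents. The answer depends on a game played in the underlying Banach space. If the second player has a winning strategy, then every closed set, including the whole space, is the set of Clarke stationary points of an arcwise connected Lipschitz function without local minimizers. This happens in every space lacking Corson's property (C), and in an Asplund space having it. In an Asplund generated space with no such strategy, exactly the closed nowhere dense sets occur. For weakly compactly generated domains and separable ranges, the Clarke conditions with a nonzero objective multiplier are sufficient for the constrained set-valued problem outside a meagre set.

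2020 *Mathematics subject classification*: primary 49J52, 49J53; secondary 46B26, 90C46.
*Keywords and phrases*: Clarke epiderivative, cone-arcwise connectedness, sufficient optimality conditions, Asplund generated space, topological game.

## 1. Introduction

Generalized convexity is used in optimization mainly to turn necessary conditions into sufficient ones. For nonsmooth or set-valued data, the outcome depends on the derivative chosen. Jahn and Rauh [10] defined the contingent epiderivative. Lalitha, Dutta and Govil [14] defined the Clarke epiderivative and derived a Fritz John rule from it. They also extended Avriel's [1] arcwise connectedness to set-valued maps and proved a sufficiency theorem for these maps. That theorem returns to the contingent epiderivative because, as they explain, the required first order inequality was available only in contingent form. Lalitha and Arora [13] later gave optimality conditions based on a proper Clarke epiderivative and semilocal convexity. We keep the arcwise connectedness of [14] and ask which sets of nonoptimal points can satisfy the Clarke rule.

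Large sets of stationary points are familiar when no generalized convexity is imposed. Borwein and Wang [2] showed that a generic nonexpansive function on a separable Banach space has the whole dual ball as its Clarke subdifferential everywhere. The hypotheses of [14], however, force a descent direction at *every* nonoptimal point. The closest earlier result is that of Giles and Sciffer [8]: on a separable Banach space, the upper Dini and Clarke derivatives of a locally Lipschitz function agree on a residual set. It implies that, for a scalar Lipschitz problem of our kind on a separable space, the nonoptimal stationary points are nowhere dense.

We show that in other spaces they can form any closed set. We also characterize the spaces where this happens within the Asplund generated class, which contains all separable, all reflexive and all Asplund spaces. The characterization uses a linear variant of Gruenhage's game [9]. The construction uses lamination, an idea from convex integration (see [15]). The converse rests on Preiss's mean value inequality [17], and is in the spirit of the generic differentiability theorem of Fabián and Preiss [7].

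Section 2 collects definitions and quoted results. In Section 3 we define the game and construct functions with a prescribed stationary set (Theorem 3.1). In Section 4 we prove that the construction is best possible in Asplund generated spaces (Theorem 4.1). There we also prove generic sufficiency for Lipschitz set-valued problems with weakly compactly generated domain and separable range (Theorem 4.2).

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space, $B_{X^*}$ is the closed dual unit ball, and $B(p,r)$ is an open ball. Let $C$ and $D$ be pointed convex cones with nonempty interiors in normed spaces $Y$ and $Z$, with dual cones $C^*$ and $D^*$. For maps $F:X\to2^Y$ and $G:X\to2^Z$ with nonempty values, consider

(P)  W Min $F(x)$ subject to $G(x)\cap(-D)\ne\emptyset$.

Let $A$ be the feasible set. A triple $(x^*,y^*,z^*)$ with $y^*\in F(x^*)$ and $z^*\in G(x^*)\cap(-D)$ is a *weak minimizer* if $(y^*-F(A))\cap\operatorname{int}C=\emptyset$.

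Put $M(x)=F(x)\times G(x)$, $Q=C\times D$ and $\operatorname{epi}M=\{(x,w):w\in M(x)+Q\}$. The Clarke tangent cone $T_c(\Sigma,p)$ to a set $\Sigma$ consists of those $h$ such that, whenever $p_n\to p$ in $\Sigma$ and $t_n\downarrow0$, there are $h_n\to h$ with $p_n+t_nh_n\in\Sigma$. The *Clarke epiderivative* $D_cM(x^*,y^*,z^*)$ is a single-valued map on $X$ whose epigraph is $T_c(\operatorname{epi}M,(x^*,y^*,z^*))$.

We say that a triple as above satisfies the *Clarke rule* if this epiderivative exists and there are $\varphi\in C^*\setminus\{0\}$ and $\psi\in D^*$ with
$$\psi(z^*)=0,\qquad \varphi(y)+\psi(z)\ge0\quad\text{for all }(y,z)\in D_cM(x^*,y^*,z^*)(X).$$

The map $M$ is *arcwise connected with tangents* if any $x_0,x_1\in X$ are joined by a continuous $H:[0,1]\to X$ such that $H'(0+)$ exists and
$$(1-\alpha)M(x_0)+\alpha M(x_1)\subseteq M(H(\alpha))+Q\qquad(0\le\alpha\le1).$$
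For such maps, [14, Theorem 4.4] shows that the contingent version of the rule implies weak minimality. (The condition $\varphi\neq0$ is not stated there, but is used in the proof.)

Our examples are scalar. For a Lipschitz function $f:X\to\mathbb R$ write
$$f^+(x;v)=\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}t,\qquad f^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}t.$$
Take $F=\{f\}$, $G\equiv\{-1\}$ and $C=D=\mathbb R_+$. The Clarke epiderivative then exists everywhere and equals $(f^\circ(x;\cdot),0)$; see [4]. So the Clarke rule holds exactly on the closed set
$$S(f)=\{x:f^\circ(x;v)\ge0\text{ for all }v\in X\}$$
of *stationary points*.

Let $\mathcal A(X)$ be the class of Lipschitz functions for which this problem is arcwise connected with tangents. The condition on the arcs reads $f(H(\alpha))\le(1-\alpha)f(x_0)+\alpha f(x_1)$. Call $v$ a *descent direction* at $x$ if $f^+(x;v)<0$. For $f\in\mathcal A(X)$ we have $f^+(x_0;H'(0+))\le f(x_1)-f(x_0)$, so every nonoptimal point has a descent direction.

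The space $X$ is *Asplund generated* if there are an Asplund space $E$ and a bounded linear map $J:E\to X$ with dense range. It is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. Separable spaces and reflexive spaces are WCG. Every WCG space is Asplund generated [6] and has an equivalent locally uniformly rotund norm [20]. The space has *Corson's property* (C) if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection.

The next three results are due to Preiss [17], to Pol [16], and to Banach, Mazur and Oxtoby [12, Theorem 8.33], respectively.

**LEMMA 2.1.** *Let $h$ be Lipschitz on an open subset $U$ of an Asplund space. Suppose that $[e,e']\subseteq U$ and $h(e')-h(e)>\beta$. Then at some point of $U$ the function $h$ has a Fréchet derivative $\xi$ with $\xi(e'-e)>\beta$.*

**LEMMA 2.2.** *The space $X$ fails* (C) *if and only if there are $\Lambda\subseteq B_{X^*}$ and a point $b$ of its weak\* closure such that $b$ lies in the weak\* closed convex hull of no countable subset of $\Lambda$.*

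**LEMMA 2.3.** *Let two players alternately choose nonempty open sets $N_1\supseteq V_1\supseteq N_2\supseteq V_2\supseteq\cdots$ in a topological space. If the second player has a strategy ensuring that $\bigcap V_n$ misses a given set $P$, then $P$ is meagre.*

## 3. Nonoptimal stationary points

We begin with the property of $X$ on which the construction depends.

**DEFINITION 3.1.** In round $n=1,2,\dots$ of the *half-space game*, Player I chooses $v_n\in X$ and Player II answers with $a_n\in B_{X^*}$ such that $a_n(v_n)>-1$. Player II wins if
$$\limsup_{n\to\infty}a_n(v)<0\quad\text{for some }v\in X.$$
We call $X$ *evasive* if Player II has a winning strategy $a_n=\sigma(v_1,\dots,v_n)$.

**EXAMPLE 3.1.** Every space failing (C) is evasive. With $\Lambda$ and $b$ as in Lemma 2.2, Player II answers $a_n=(b_n-b)/2$, choosing $b_n\in\Lambda$ so that $a_n(v_n)>-1$. The separation theorem gives $v\in X$ with $\sup_na_n(v)<0$.

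This covers $\ell_1(\Gamma)$ for uncountable $\Gamma$: take $b=0$ and let $\Lambda$ consist of the indicators of cofinite sets. As (C) passes to closed subspaces, it also covers $\ell_\infty$, $L_\infty[0,1]$ and the space of measures on $[0,1]$.

**EXAMPLE 3.2.** Let $\mathbb T$ be the tree of finite binary words. Let $X$ be the closed span in $\ell_\infty(\mathbb T)$ of $c_0(\mathbb T)$ and the indicators of the infinite branches. This is a space of Johnson and Lindenstrauss [11]. Its quotient by $c_0(\mathbb T)$ is a space $c_0(\Gamma)$. Hence $X$ is Asplund and has (C), both being three-space properties [6, 16].

Nevertheless $X$ is evasive. Each $v\in X$ tends to zero along all but countably many branches. Player II can therefore choose a word $s_n$ properly extending $s_{n-1}$ with $|v_n(s_n)|<1$, and answer $a_n(v)=-v(s_n)$. Every answer takes the value $-1$ at the indicator of the resulting branch.

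We need three lemmas. The first makes a winning strategy uniform over pairs of rounds.

**LEMMA 3.1.** *If $X$ is evasive, there are $c\in(0,1]$ and a winning strategy such that, for any two consecutive answers $a,a'$, some unit vector $u$ satisfies $\max\{a(u),a'(u)\}\le-c$.*

**PROOF.** Let $\sigma$ be winning. For each finite list $p$ of moves, the strategy $q\mapsto\sigma(p,q)$ is also winning. Suppose that none of these strategies has the stated property. Then, for every $k$, every list can be extended so that two new consecutive answers satisfy $\max\{a(u),a'(u)\}>-1/k$ for all unit vectors $u$. Making such extensions for $k=1,2,\dots$ gives a play in which $\sigma$ loses. □

**LEMMA 3.2.** *Let $f$ be Lipschitz and unbounded below. Suppose that every point has a descent direction and every set $\{f<r\}$ is connected. Then $f\in\mathcal A(X)$, and the arcs can be taken piecewise affine.*

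**PROOF.** Given $x_0,x_1$, choose $z$ with $f(z)<\min\{f(x_0),f(x_1)\}$. From $x_i$ follow a short segment in a descent direction, and then a polygonal path to $z$ in the connected open set $\{f<f(x_i)\}$. By compactness of the second part, this gives piecewise affine paths $P_i$ from $x_i$ to $z$, and $\kappa>0$, with
$$f(P_i(s))\le f(x_i)-\kappa s\qquad(0\le s\le1,\ i=0,1).$$
Choose $\tau\in(0,1/2)$ with $\tau|f(x_1)-f(x_0)|\le\kappa$. Let $H(\alpha)$ equal $P_0(\alpha/\tau)$ on $[0,\tau]$, equal $z$ on $[\tau,1-\tau]$, and equal $P_1((1-\alpha)/\tau)$ on $[1-\tau,1]$. The required inequality holds on each of the three intervals. □

The third lemma changes a slope $a$ to exactly $b$ on a dense open part of a ball, using only slopes close to the segment $[a,b]$.

**LEMMA 3.3.** *Let $B=B(p,r)$, $a,b\in B_{X^*}$ and $\eta>0$. There is $h:X\to\mathbb R$ such that*

(i) *$|h(x)|\le\eta\operatorname{dist}(x,X\setminus B)^2$ for all $x\in X$;*

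(ii) *$(a+h)(y)-(a+h)(x)\le\max\{a(y-x),b(y-x)\}+\eta\|y-x\|$ for all $x,y\in B$;*

(iii) *$a+h-b$ is locally constant on a dense open subset of $B$.*

**PROOF.** Call a function *terraced* if it is locally constant on a dense open subset of its domain. Finite products and locally finite sums of terraced functions are terraced. If $\theta:\mathbb R\to\mathbb R$ is terraced and $g:B\to\mathbb R$ is continuous, then $\theta\circ g$ is terraced. Indeed, on any smaller ball either $g$ is constant, or its range meets an open interval on which $\theta$ is constant.

Take a compact nowhere dense set $N\subset(0,1)$ of measure greater than $(1+\eta/4)^{-1}$. Let $\gamma$ be the indicator of $N+\mathbb Z$, and put
$$\theta(t)=\int_0^t\gamma\Big/\int_0^1\gamma .$$
Then $\theta$ is terraced, nondecreasing and $(1+\eta/4)$-Lipschitz. It fixes every integer, so $|\theta(t)-t|\le1$.

Let $\zeta(s)=\cos^2(\pi s/2)$ for $|s|\le1$, and $\zeta(s)=0$ otherwise. The functions
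$$\chi_j(x)=\zeta\left(\theta\left(\frac r{r-\|x-p\|}\right)-j\right),\qquad j\ge1,$$
form a locally finite partition of unity on $B$, and each is terraced. Where $\chi_j(x)\ne0$ we have $\operatorname{dist}(x,X\setminus B)>r/(j+1)$. In particular $\chi_j$ is Lipschitz on $B$, with some constant $L_j$.

Choose $0<\delta_j\le\eta r^2/(j+1)^2$ with $\sum\delta_jL_j\le\eta/2$. Put $\ell=a-b$ and $e_j=\delta_j\theta(\ell/\delta_j)-\ell$, so that $|e_j|\le\delta_j$. Define $h=\sum\chi_je_j$ on $B$ and $h=0$ elsewhere. Then (i) holds. So does (iii), because $a+h-b=\sum\chi_j\delta_j\theta(\ell/\delta_j)$ on $B$.

For $x,y\in B$ write
$$h(y)-h(x)=\sum\chi_j(x)\bigl(e_j(y)-e_j(x)\bigr)+\sum\bigl(\chi_j(y)-\chi_j(x)\bigr)e_j(y).$$
The first sum equals $(s-1)\ell(y-x)$ for some $s\in[0,1+\eta/4]$. The second is at most $\frac\eta2\|y-x\|$. Since $\|\ell\|\le2$, the functional $a+(s-1)\ell=b+s\ell$ lies within $\eta/2$ of $[a,b]$. This gives (ii). □

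We can now prove the main result of the section.

**THEOREM 3.1.** *Let $K\subseteq X$ be closed. Suppose that $X$ is evasive or that $K$ is nowhere dense. Then there is $f\in\mathcal A(X)$, with piecewise affine arcs, such that $S(f)=K$ and every point of $X$ has a descent direction. In particular, $f$ has no local minimizer.*

**PROOF.** *Step 1. Construction inside $K$.* Suppose first that $\operatorname{int}K\ne\emptyset$. Take $\sigma$ and $c$ from Lemma 3.1, and put $\eta_n=c2^{-n-3}$. We define functions $f_n$ and families of pairwise disjoint open sets, called *cells of level $n$*. Each cell $B$ of level $n$ carries three things:

- a list of $n+1$ moves of Player I;
- the answer $a_B$ of $\sigma$ to that list;
- a nonempty open set $W_B\subseteq B$ on which $f_n-a_B$ is locally constant.

The only cell of level $0$ is $X$. Its list is $(0)$, and we put $f_0=a_X$ and $W_X=\operatorname{int}K$.

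Let $B$ have level $n$. Every nonempty open subset of $X$ contains $\operatorname{dens}X$ disjoint balls, where $\operatorname{dens}X$ is the least cardinality of a dense set. (In infinite dimensions this follows from Riesz's lemma.) We can therefore choose a maximal family of disjoint open balls in $W_B$, of radii at most $2^{-n-1}$, having at least $\operatorname{dens}X$ members. These balls are the *children* of $B$, and have level $n+1$. By maximality their union is dense in $W_B$.

Give each child $B'$ the list of $B$ followed by one more move, in such a way that the added moves form a dense subset of $X$. This determines $a_{B'}$. Let $h_{B'}$ be given by Lemma 3.3 for $B'$, $a_B$, $a_{B'}$ and $\eta_{n+1}$, and let $W_{B'}$ be the dense open set in (iii). Put
$$f_{n+1}=f_n+\sum h_{B'},$$
the sum running over all cells of level $n+1$. As $f_n-a_B$ is constant on the ball $B'$, the function $f_{n+1}-a_{B'}$ is locally constant on $W_{B'}$. This completes the induction.

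If $\operatorname{int}K=\emptyset$, let $X$ be the only cell, let $a_X$ be any functional of norm one, and put $c=1/2$ and $f_n=a_X$ for all $n$. Define $\eta_n$ as before.

For $n\ge1$ let $\Omega_n$ be the union of the cells of level $n$, and let $d_n(x)=\operatorname{dist}(x,X\setminus\Omega_n)$. The sets $\Omega_n$ decrease and are dense in $\operatorname{int}K$. The boundary of a cell $B$ of level $n$ misses $\Omega_n$, so $d_n(x)=\operatorname{dist}(x,X\setminus B)\le1$ for $x\in B$. By Lemma 3.3(i), $f_n$ converges uniformly to a function $f_\infty$ with
$$|f_\infty-f_n|\le\eta_nd_{n+1}^2\qquad(n\ge0).\tag{1}$$

*Step 2. Descent directions.* Put $m_X=a_X$, and put $m_{B'}=\max\{a_B,a_{B'}\}$ when $B'$ is a child of $B$. Every cell $B$ has a unit vector $u_B$ with $m_B(u_B)\le-c$.

Let $x,y$ lie in a cell $B$ of level $n$, and suppose that no child of $B$ contains both. Then $d_{n+1}(x)$ and $d_{n+1}(y)$ are at most $\min\{1,\|y-x\|\}$. Lemma 3.3(ii) and (1) give
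$$f_\infty(y)-f_\infty(x)\le m_B(y-x)+3\eta_n\|y-x\|.\tag{2}$$
Any two distinct points have such a cell, so $f_\infty$ is Lipschitz.

If $x$ lies in $B$ but in no child of $B$, then (2) yields
$$f_\infty(x+tu_B)\le f_\infty(x)-ct/2\qquad(t\ge0,\ x+tu_B\in B).\tag{3}$$
Every other point $x$ lies in a cell $B_n$ of each level $n$. For $v\neq0$, the largest $n$ with $x+tv\in B_n$ tends to infinity as $t\downarrow0$. Hence (2) gives
$$f_\infty^+(x;v)\le\limsup_na_{B_n}(v).\tag{4}$$
The functionals $a_{B_n}$ are the answers of $\sigma$ in a single play, so the right side is negative for some $v$. Thus $f_\infty$ has a descent direction at every point.

*Step 3. Stationarity on $\operatorname{int}K$.* Let $x\in\operatorname{int}K$, $\|u\|=1$ and $\varepsilon>0$. Every neighbourhood of $x$ contains the closure of a cell. That cell has a child $B'$ whose last move $v$ satisfies $\|v-u/\varepsilon\|<1$. From $a_{B'}(v)>-1$ we get $a_{B'}(u)>-2\varepsilon$.

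Let $n$ be the level of $B'$, and let $B(p,r)$ be a child of $B'$. On this ball $f_n-a_{B'}$ is constant. By (1) and continuity, $f_\infty-a_{B'}$ is constant on its boundary. Therefore
$$\frac{f_\infty(p+ru)-f_\infty(p-ru)}{2r}=a_{B'}(u).\tag{5}$$
It follows that $f_\infty^\circ(x;u)\ge0$.

*Step 4. The boundary of $K$.* Write $a=a_X$, and note that $f_\infty=a$ outside $\Omega_1$. We use the standard device of small bumps accumulating at $\partial K$. If $\partial K=\emptyset$, no bumps are needed and we put $g=0$.

Otherwise, for $k\ge1$ let $P_k$ be a maximal subset of $\{x:\operatorname{dist}(x,K)=2^{-k}\}$ whose points are at mutual distances at least $2^{-k}$. The balls $U_p=B(p,2^{-k-2})$, for $p\in P_k$ and $k\ge1$, are pairwise disjoint and form a locally finite family in $X\setminus K$. With $r_k=\eta_02^{-k-3}$, define
$$g(x)=(1-2^{-k})\|a\|\max\{0,r_k-\|x-p\|\}\qquad(x\in U_p,\ p\in P_k),$$
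and let $g=0$ outside these balls. As a supremum of $\|a\|$-Lipschitz functions, $g$ is Lipschitz.

Put $f=f_\infty+g$. On $K$ we have $f=f_\infty$, so each point of $\operatorname{int}K$ is stationary and has a descent direction. Near a point of $X\setminus K$ we have $f=a+g$, and $g$ has a Lipschitz constant smaller than $\|a\|$. Such a point is not stationary and has a descent direction.

Let $x\in\partial K$. For $y\notin K$ and all large $k$, the segment $[x,y]$ contains a point at distance $2^{-k}$ from $K$. Since $y$ can be taken arbitrarily near $x$, maximality gives $\operatorname{dist}(x,P_k)\to0$. For $p\in P_k$ and $\|u\|=1$,
$$\frac{f(p)-f(p-r_ku)}{r_k}=a(u)+(1-2^{-k})\|a\|\ge-2^{-k}.$$
Hence $x$ is stationary, and $S(f)=K$.

Now let $x$ lie outside $\Omega_1$ and outside every $U_p$. If $g(y)>0$, with $y\in U_p$ and $p\in P_k$, then $\|y-x\|\ge2^{-k-3}$. Thus $g(y)\le\eta_0\|y-x\|$ for all $y$. Together with (1), this gives
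$$f(x+tu_X)\le f(x)-ct/2\qquad(t\ge0).\tag{6}$$
In particular the points of $\partial K$ also have descent directions.

*Step 5. The arcs.* Since $|f-a|\le1$, the function $f$ is unbounded below and $\{f<r\}$ contains the half-space $\Pi=\{a<r-1\}$. We join an arbitrary $x\in\{f<r\}$ to $\Pi$ within $\{f<r\}$.

If $x$ lies in every $\Omega_n$, then some cell containing $x$ has its closure in $\{f<r\}$, and we move to the boundary of that cell. So we may assume that $x$ lies in only finitely many cells. If the last of these, $B$, has level $n\ge1$, move in the direction $u_B$ until $\partial B$ is reached. By (3) the path stays in $\{f<r\}$, and its endpoint is outside $\Omega_n$. After finitely many such moves we are outside $\Omega_1$.

If we are then in a ball $U_p$ with $p\in P_k$, choose a unit vector $u$ with $a(u)<-(1-2^{-k})\|a\|$ and follow it to $\partial U_p$. The function $f$ decreases on the way. We are now outside $\Omega_1$ and all the balls $U_p$, and the ray in (6) leads into $\Pi$.

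Thus $\{f<r\}$ is connected, and Lemma 3.2 completes the proof. □

**REMARK 3.1.** On an evasive space we may take $K=X$. Then every point satisfies the Clarke rule and none is optimal. The absence of solutions is inessential: $\max\{f,0\}$ belongs to $\mathcal A(X)$ with the same arcs, attains its minimum, is nonconstant, and is stationary everywhere.

The map $\{f\}$ is also nowhere invex 2 in the sense of Sach and Craven [18], since a stationary point at which it is invex 2 must be a minimizer. By comparison, [14, Example 4.3] exhibits a failure of invexity at one point, where the arcs used have no initial tangent.

The function can even be Gâteaux differentiable.

**EXAMPLE 3.3.** *On the Asplund space $X=C[0,\omega_1]$ there is an everywhere Gâteaux differentiable $f\in\mathcal A(X)$ with $S(f)=X$ and $f'(x)\ne0$ for all $x$.*

Give $X$ an equivalent Fréchet smooth norm [19]. Every element of $X$ is constant beyond some countable ordinal. Player II chooses countable ordinals $\alpha_n>\alpha_{n-1}$ with $v_n(\alpha_n)=v_n(\omega_1)$. The answer is $a_n(v)=\kappa(v(\omega_1)-v(\alpha_n))$, where the fixed constant $\kappa>0$ ensures $\|a_n\|\le1$. Since $\sup\alpha_n<\omega_1$, the answers converge weak\* to a nonzero functional. The strategy therefore wins, and the proof of Lemma 3.1 preserves this convergence.

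In Lemma 3.3, choose an $F_\sigma$ set $N_0\subseteq N$ of full measure in $N$ consisting of density points of $N$. Zahorski's lemma [3, Chapter 2] gives an approximately continuous function with values in $[0,1]$ that is positive exactly on $N_0$. Take for $\gamma$ a sufficiently small positive power of it, extended periodically from $[0,1]$. Then $\theta$ keeps all its properties, is everywhere differentiable, and is constant near $1$. So $h$ is differentiable on $B$, including at the centre.

Now apply the construction with $K=X$. If the last cell containing $x$ has level $n$, then $f_n$ is differentiable at $x$, and by (1) so is $f$. If $x$ lies in cells $B_n$ of all levels, apply (2) to $x$ and $x+tv$ in both orders. This shows that the weak\* limit of $a_{B_n}$ is the Gâteaux derivative at $x$. The derivative never vanishes, because every point has a descent direction.

In finite dimensions a differentiable Lipschitz function can have many large Clarke subdifferentials, but its subdifferential is a singleton on a residual set; see [5].

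## 4. Generic sufficient optimality criteria

We now show that the hypothesis of Theorem 3.1 cannot be weakened in Asplund generated spaces. The following lemma turns a difference quotient into a move in the game.

**LEMMA 4.1.** *Let $E$ be Asplund, let $J:E\to X$ be bounded and linear with dense range, and let $h:X\to\mathbb R$ be $L$-Lipschitz, $L>0$. Suppose that an open set $U$ contains $[x,x+sv]$, where $s>0$ and $h(x+sv)-h(x)>\beta s$. Then for each $n\ge1$ there are $a\in X^*$, $t\in(0,1/n)$ and a nonempty open set $V$ such that $\|a\|\le L$, $a(v)>\beta$, $\overline V\subseteq U$, $\operatorname{diam}V<1/n$, and*
$$\frac{h(y+tJe)-h(y)}t\ge a(Je)-\frac1n\qquad(y\in V,\ \|e\|\le n).\tag{7}$$

**PROOF.** Choose $\beta'>\beta$ with $h(x+sv)-h(x)>\beta's$. Take $e_0\in E$ with $Je_0$ so near $v$ that
$$[x,x+sJe_0]\subseteq U,\qquad h(x+sJe_0)-h(x)>\beta's,\qquad L\|Je_0-v\|<\beta'-\beta.$$
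Apply Lemma 2.1 to $e\mapsto h(x+Je)$ on $\{e:x+Je\in U\}$. We obtain $x_1\in U$ such that $e\mapsto h(x_1+Je)$ has a Fréchet derivative $\xi$ at $0$, with $\xi(e_0)>\beta'$. Since $|\xi(e)|\le L\|Je\|$, we have $\xi=a\circ J$ with $\|a\|\le L$. Then $a(v)>\beta$.

For small $t$, inequality (7) holds at $y=x_1$ with $1/(2n)$ in place of $1/n$. Let $V$ be a sufficiently small ball about $x_1$, of radius at most $t/(4nL)$. □

**THEOREM 4.1.** *Let $X$ be Asplund generated. Then $X$ is not evasive if and only if, for every $f\in\mathcal A(X)$, the nonoptimal stationary points of $f$ form a nowhere dense set. Moreover, as $f$ ranges over the members of $\mathcal A(X)$ without minimizers, the sets $S(f)$ are*

(i) *exactly the closed sets, if $X$ is evasive;*

(ii) *exactly the closed nowhere dense sets, if $X$ is not evasive.*

**PROOF.** Suppose that the nonoptimal stationary points of some $f\in\mathcal A(X)$ are somewhere dense. In view of Theorem 3.1, it is enough to show that $X$ is evasive.

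We may assume that $f$ is $1$-Lipschitz. Since $S(f)$ is closed and $\{f>\inf f\}$ is open, there is a nonempty open set $V_0$ consisting of nonoptimal stationary points.

Player II plays as follows. Given $V_{n-1}\subseteq V_0$ and the move $v_n$, stationarity provides a segment $[x,x+sv_n]\subseteq V_{n-1}$ with $s>0$ and $f(x+sv_n)-f(x)>-s$. Lemma 4.1, with $U=V_{n-1}$ and $\beta=-1$, gives $a_n$, $t_n$ and $V_n$. The functional $a_n$ is a legal answer.

By completeness, the sets $V_n$ have a common point $x^*\in V_0$. By (7),
$$\limsup_na_n(v)\le f^+(x^*;v)$$
for all $v\in JE$. Both sides are Lipschitz in $v$, so this holds for all $v\in X$. As $x^*$ is not optimal, it has a descent direction. Hence Player II wins. □

To treat WCG spaces we use a cutting-plane argument.

**LEMMA 4.2.** *Let $X$ be WCG. There is a rule choosing $v_n\in X$ from continuous affine functions $g_1,\dots,g_{n-1}$ with the following property. If the $g_n$ have a common Lipschitz constant and $g_n(v_n)\ge0$ for all $n$, then $\limsup_ng_n(v)\ge0$ for every $v\in X$.*

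**PROOF.** Let $|\cdot|$ be an equivalent locally uniformly rotund norm. Let $K_0$ be a symmetric convex weakly compact set with $\bigcup_m mK_0$ dense. The rule proceeds in stages $m=1,2,\dots$. In a round $n$ of stage $m$, let $K_n$ be the set of points of $mK_0$ at which all functions already received during that stage are at most $-1/m$. If this set is empty, start the next stage instead. Otherwise let $v_n$ be its point of least norm.

Suppose that stage $m$ never ends. Its sets $K_n$ decrease and are convex and weakly compact, so their intersection has a point $\bar v$ of least norm. The numbers $|v_n|$ are nondecreasing and at most $|\bar v|$. A weak cluster point of $(v_n)$ lies in the intersection, so $|v_n|\to|\bar v|$. Also
$$|v_n|\le|(v_n+\bar v)/2|\le|\bar v|.$$
Local uniform rotundity gives $v_n\to\bar v$. This contradicts $g_n(v_n)-g_n(\bar v)\ge1/m$.

Thus every stage ends, and each $v\in mK_0$ satisfies $g_n(v)>-1/m$ for some $n$ in stage $m$. The conclusion follows on $\bigcup_m mK_0$, and the common Lipschitz constant extends it to $X$. □

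**COROLLARY 4.1.** *No WCG space is evasive. Hence Theorem* 4.1(ii) *applies to all separable and all reflexive spaces.*

**PROOF.** Let Player I play $nv_n$, where $v_n$ is given by Lemma 4.2 for the functions $g_n=a_n+1/n$. Then $g_n(v_n)>0$, so $\limsup_n a_n(v)\ge0$ for every $v$. □

**REMARK 4.1.** The corollary cannot be obtained by extending the theorem of Giles and Sciffer, which fails in every nonseparable Hilbert space. To see this, carry out Step 1 of Theorem 3.1 with $K=X$ and $c=1$, answering a move $v$ by $v/\|v\|$, and $0$ by $0$. Relations (2) and (5) remain valid. By (5), $f_\infty^\circ(x;u)\ge1$ for every $x$ and every unit vector $u$. By (2), $f_\infty^+(x;u)\le3/8$ when $u$ is orthogonal to the countably many $a_B$ with $x\in B$.

We finally return to (P). On a WCG space, with separable ranges, the sufficiency theorem of [14] survives generically with the Clarke epiderivative.

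**THEOREM 4.2.** *Let $X$ be WCG and let $Y$ and $Z$ be separable. Suppose that $M=F\times G$ is arcwise connected with tangents and that, for some $L$,*
$$M(x)\subseteq M(x')+Q+\{w:\|w\|\le L\|x-x'\|\}\qquad(x,x'\in X).$$
*Then there is a residual set $R\subseteq X$ such that every triple $(x^*,y^*,z^*)$ satisfying the Clarke rule, with $x^*\in R$, is a weak minimizer of* (P).

**PROOF.** Put $\rho(x,w)=\operatorname{dist}(w,M(x)+Q)$. This function is $L$-Lipschitz in $x$ and $1$-Lipschitz in $w$. Fix a ball $O$ from a countable base of open balls of $Y\times Z$, a vector $u$ from a countable dense subset of $Y\times Z$, and a rational $\varepsilon>0$. For $t>0$ write
$$\Delta(x,w,v,t)=\frac{\rho(x+tv,w+tu)-\rho(x,w)}t .$$
Let $P$ be the set of $x$ for which some $v\in X$ satisfies
$$\limsup_{t\downarrow0}\ \sup_{w\in O}\Delta(x,w,v,t)<\varepsilon.\tag{8}$$
Call an open set $N\subseteq X$ *good* if there is $v$ such that $\Delta(x,w,v,t)\le\varepsilon$ whenever the segment from $(x,w)$ to $(x+tv,w+tu)$ lies in $N\times O$. Let $\Omega$ be the union of the good sets.

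We claim that $P\setminus\Omega$ is meagre. As $\partial\Omega$ is nowhere dense, it suffices to apply Lemma 2.3 in $X\setminus\overline\Omega$. Suppose that the first player has chosen $N_n$ and that affine functions $g_1,\dots,g_{n-1}$ have been defined. Take $v_n$ from Lemma 4.2. Since $N_n$ is not good, some segment in $N_n\times O$ has $\Delta(x,w,v_n,t)>\varepsilon$.

Apply Lemma 4.1 in $X\times\mathbb R$, with the operator $J\times\mathrm{id}$, to $h(x',s)=\rho(x',w+su)$. Use the open set $N_n\times\{s:w+su\in O\}$, the direction $(v_n,1)$ and $\beta=\varepsilon$. We obtain a functional $(a_n,b_n)$, a number $t_n<1/n$, and an open set containing some $V_n\times\{s_n\}$, with $V_n\subseteq N_n$ nonempty and open. The second player answers $V_n$. Put
$$w_n=w+s_nu\in O,\qquad g_n=a_n+b_n-\varepsilon.$$
The $g_n$ have a common Lipschitz constant, and $g_n(v_n)>0$.

If $\bar x\in\bigcap V_n$ and $e\in E$, then (7) gives, for all large $n$,
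$$\Delta(\bar x,w_n,Je,t_n)\ge g_n(Je)+\varepsilon-1/n.$$
By Lemma 4.2, the left side of (8) at $\bar x$ is at least $\varepsilon$ for every $v\in JE$. It is Lipschitz in $v$, so the same holds for every $v\in X$. Thus $\bar x\notin P$, and the claim follows.

Let $R$ be the complement of the union of the countably many sets $P\setminus\Omega$. Suppose that $x^*\in R$ and that $(x^*,y^*,z^*)$ satisfies the Clarke rule. Write $w^*=(y^*,z^*)$ and $\lambda(y,z)=\varphi(y)+\psi(z)$. Since $\lambda\ge0$ on $Q$,
$$\lambda(w)\ge0\quad\text{for all }(v,w)\in T_c(\operatorname{epi}M,(x^*,w^*)).\tag{9}$$

Let $x_1\in X$, $w_1\in M(x_1)$, and let $\varepsilon>0$ be rational. Choose $u$ within $\varepsilon/3$ of $w_1-w^*$, and $O\ni w^*$ of diameter less than $\varepsilon/3$. Let $H$ be the arc from $x^*$ to $x_1$ and put $v=H'(0+)$. Arcwise connectedness gives, for every $w$,
$$\rho(H(t),(1-t)w+tw_1)\le(1-t)\rho(x^*,w)\le\rho(x^*,w).$$
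Consequently
$$\sup_{w\in O}\Delta(x^*,w,v,t)\le L\,\frac{\|H(t)-x^*-tv\|}t+\frac{2\varepsilon}3 .$$
So $x^*\in P$, and therefore $x^*\in\Omega$. Let $v'$ be the vector attached to a good neighbourhood of $x^*$.

Fix $q\in Q$, independently of $\varepsilon$, such that the closed unit ball about $q$ lies in $Q$. For $(x,w)\in\operatorname{epi}M$ near $(x^*,w^*)$ and small $t>0$, we have $\rho(x+tv',w+tu)\le\varepsilon t$. Hence
$$w+t(u+2\varepsilon q)\in M(x+tv')+Q.$$
Thus $(v',u+2\varepsilon q)$ lies in the Clarke tangent cone, and (9) gives $\lambda(u)+2\varepsilon\lambda(q)\ge0$. Letting $\varepsilon\downarrow0$ we obtain $\lambda(w_1-w^*)\ge0$.

Finally take $x_1\in A$, $y\in F(x_1)$ and $z\in G(x_1)\cap(-D)$. Then
$$\varphi(y-y^*)\ge\psi(z^*)-\psi(z)\ge0.$$
Since $\varphi\in C^*\setminus\{0\}$ is positive on $\operatorname{int}C$, we have $y^*-y\notin\operatorname{int}C$. So the triple is a weak minimizer. □

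**REMARK 4.2.** By Theorem 3.1, the exceptional set in Theorem 4.2 cannot be omitted in any nonzero Banach space. By the same theorem and Example 3.2, "WCG" cannot be replaced by "Asplund with property (C)", even for scalar problems. Two questions are not settled here: whether Theorem 4.1 holds outside the Asplund generated class, and whether the exceptional set in Theorem 4.2 can always be taken nowhere dense.
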